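\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\title{State Estimation with Fewer Sensors than Unstable Modes:\\
A Sharp Worst-Case Law for Planar Reaction--Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many point sensors are needed to estimate the state of a reaction--diffusion system on a periodic square, and how strongly noise is amplified when sensors are scarce. The reaction term is known and globally Lipschitz. Let $N$ be the area in units of the diffusion length, so that there can be on the order of $N$ unstable modes. For systems with at least four components, and in the worst case over the reaction term, no estimator is stable with fewer than $cN^{2/3}$ sensors. With $n$ optimally placed sensors and $CN^{2/3}\le n\le cN$, the smallest possible noise amplification is $\exp(\Theta((N/n)^2))$. The upper bound holds for any number of components. It is attained by placing the sensors along lines and running a windowed variant of data assimilated sparse DEIM, which solves only linear least squares problems and converges from any initial guess. We also prove upper bounds in dimensions one and three, and a matching lower bound in dimension one for time-dependent systems with at least five components.
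\end{abstract}

\section{Introduction}\label{sec:intro}
The discrete empirical interpolation method (DEIM) reconstructs a field from point measurements, normally with at least one sensor for each mode \cite{CS,DG}. Sparse DEIM (S-DEIM), introduced by Farazmand \cite{F}, is designed for fewer sensors than modes. It collects the unobserved coefficients in a kernel vector. Its data assimilated version, DAS-DEIM, estimates this vector from the sensor time series and the governing equation.

The experiments in \cite{F} succeed with very few sensors. The convergence theorem there, however, assumes a contraction property of the projected vector field, and sensor placement and necessary conditions for convergence are left open. Behind these problems is a question that concerns every method. If a system has many unstable modes, how few sensors suffice, where should they go, and what is the cost of using so few?

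We answer this question, up to absolute constants, for planar reaction--diffusion systems with a known Lipschitz reaction term. Let $N$ be the volume of the periodic domain in units of the diffusion length, and let $n$ be the number of sensors. Our results are the following.
\begin{enumerate}
\item \emph{A threshold.} In two dimensions, $O(N^{2/3})$ sensors on two adjacent lines determine the long-time behavior of every such system. For systems with at least four components this order is optimal in the worst case, whatever the placement.
\item \emph{The cost of sparsity.} For the same systems and $CN^{2/3}\le n\le cN$, the worst-case noise amplification of the best placement and the best estimator is $\exp(\Theta((N/n)^2))$.
\item \emph{An algorithm.} A windowed variant of DAS-DEIM attains the upper bound, apart from the truncation error of the basis. It converges from any initial guess and recovers the optimal kernel vector to the same accuracy. Its analysis covers dimensions one, two and three and any number of components.
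\item \emph{Spreading the sensors out fails.} If the sensors are separated by a sufficiently large fixed multiple of the diffusion length, then some scalar equation has two steady states with identical readings. A regular grid therefore needs on the order of $N$ sensors.
\end{enumerate}

\subsection{Related work}
Foias and Temam \cite{FT} showed that a fine enough set of nodes determines the long-time behavior of the two-dimensional Navier--Stokes equations; see also \cite{JT}. Observers using such nodes are constructed in \cite{AOT,RS}. These arguments need sensors throughout the domain, and for our equations they give $n=O(N)$. The observer of \cite{Liu} measures along entire lines, and the number of lines grows with the Lipschitz constant. In one dimension a bounded number of nearby nodes is known to be determining for the Ginzburg--Landau and Kuramoto--Sivashinsky equations \cite{K,FK}. Our adjacent rows of sensors use the same idea.

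Embedding theorems give results of another kind. For analytic attractors, a number of generic nodes proportional to the attractor dimension distinguishes states \cite{FR}. If the set of equilibria is finite, one generic nonlinear functional is determining \cite{KKZ}. These theorems do not provide a Lipschitz bound with respect to noise.

Our exponents originate in Meshkov's theorem \cite{M}: a nonzero complex solution of $|\Delta u|\le|u|$ in the plane can decay like $\exp(-c|x|^{4/3})$, and no faster. The same exponent appears in quantitative unique continuation \cite{BK,RV} and in the observability cost for parabolic systems, where Duyckaerts, Zhang and Zuazua \cite{DZZ} used Meshkov's solutions to prove optimality. These estimates concern observations on open sets, so they do not count sensors.

Carleman estimates for parabolic equations are classical \cite{FI}. The idea of using them as weights in a contractive least squares iteration is due to earlier work on inverse problems \cite{BBE,Ng,Le}. We add two ingredients. The first is a Carleman estimate with finitely many point values, of the optimal number in the plane. The second is a construction of Meshkov-type solutions that vanish on an arbitrary prescribed set. To our knowledge, neither the threshold $N^{2/3}$ nor the amplification law has been obtained before.

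\subsection{Outline}
Section~\ref{sec:prelim} formulates the problem and states the main theorem. Section~\ref{sec:carleman} describes the sensor array and proves the Carleman estimate. The estimator is analyzed in section~\ref{sec:DA}, and the lower bounds are proved in section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries and set-up}\label{sec:prelim}
\subsection{Model and observations}
Let $\Omega=(\R/\ell\Z)^d$ with $d\in\{1,2,3\}$ and $\ell\ge1$, and put $N=\ell^d$. The state $u(t,x)\in\R^q$ solves
\begin{equation}\label{eq:rd}
\partial_tu=\Delta u+g(t,x,u).
\end{equation}
We call $g$ \emph{admissible} if it is measurable, $g(t,x,0)$ is bounded, and
\[
|g(t,x,a)-g(t,x,a')|\le|a-a'|\qquad\text{for all }a,a'\in\R^q .
\]
A system with diffusivity $\nu$ and Lipschitz constant $L$ on a torus of side $D$ takes this form with $\ell=D\sqrt{L/\nu}$. The example $g=a$ has on the order of $qN$ unstable modes.

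All spatial norms are root mean squares. Thus $\|v\|^2=\ell^{-d}\int_\Omega|v|^2$, and Sobolev norms are normalized in the same way. Solutions have initial data in $H^1$, so for every $T$ they belong to
\[
X_T=H^1(0,T;L^2)\cap L^2(0,T;H^2).
\]
For a finite nonempty set of sensors $\cS\subset\Omega$, let $S^\top v=(v(s))_{s\in\cS}$. Let $\|y\|_\cS^2$ be the average of $|y_s|^2$ over $s\in\cS$. The observations are
\[
y(t)=S^\top u(t)+\eta(t),
\]
where the noise $\eta$ is measurable and bounded. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{table}[h]
\centering
\caption{Notation.}
\begin{tabular}{|c|l|}\hline
$N=\ell^d$ & volume of the domain\\ \hline
$n,\ m,\ q$ & numbers of sensors, basis modes and components\\ \hline
$R$ & distance between sensor walls\\ \hline
$h$ & sensor spacing within a wall\\ \hline
$\lambda$ & slope of the Carleman weight\\ \hline
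$K(g,\cS),\ K_n$ & noise gain and minimax noise gain\\ \hline
\end{tabular}
\end{table}

\subsection{Noise gain}
An \emph{estimator} is any rule that assigns a state $\tilde u(T)\in L^2$ to the data $y|_{[0,T]}$. It may use $g$, $\cS$ and the noise level, but not the initial condition.

\begin{defn}[Noise gain]
The gain $K(g,\cS)\in[0,\infty]$ is the infimum of the numbers $K$ with the following property. For each $\delta>0$ there is an estimator such that
\[
\limsup_{T\to\infty}\|\tilde u(T)-u(T)\|\le K\delta
\]
for all solutions $u$ and all noises with $\sup_t\|\eta(t)\|_\cS\le\delta$. The minimax gain is
\[
K_n=\inf_{\#\cS\le n}\ \sup_{g\text{ admissible}}K(g,\cS).
\]
\end{defn}

\begin{thm}[Sensor law]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $\ell\ge1$ and $n\ge1$.
\begin{enumerate}
\item[(a)] If $d\le3$, $q\ge1$ and $n\ge C\ell^{4(d-1)/3}$, then
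\[
K_n\le C\exp\big(C(N/n)^{4/(4-d)}\big).
\]
\item[(b)] If $d=2$ and $q\ge4$, then
\[
K_n=\infty\quad\text{for }n\le cN^{2/3},\qquad K_n\ge c\exp\big(c(N/n)^2\big)\quad\text{for all }n .
\]
Moreover, there is one time-independent, dissipative, admissible $g_*$, depending only on $\ell$ and $q$, such that $K(g_*,\cS)$ obeys these bounds for every set $\cS$ of at most $n$ sensors.
\item[(c)] If $d=1$ and $q\ge5$, then $K_n\ge c\exp\big(c(N/n)^{4/3}\big)$.
\end{enumerate}
\end{thm}

For $d=2$ the condition in (a) reads $n\ge CN^{2/3}$ and the exponent is $2$, so (a) and (b) match. Parts (a) and (c) match for $d=1$.

\section{Sensor placement and a Carleman estimate}\label{sec:carleman}
Write $x=(x_1,x')$. Choose an integer $J$ with $1\le J\le\ell$, and set
\[
R=\ell/J,\qquad \lambda=AR^{1/3},\qquad h=\ell/\lceil4\lambda\ell\rceil .
\]
Here $A\ge1$ is an absolute constant, fixed in Proposition~\ref{prop:time}. Until then, constants do not depend on $A$. Note that $R\ge1$ and $1/(5\lambda)\le h\le1/(4\lambda)$.

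\begin{defn}[Wall array]
The wall array with spacing $R$ is
\[
\cS_R=\{(x_1,x'):\ x_1\in R\Z\cup(h+R\Z),\ x'\in(h\Z)^{d-1}\}\subset\Omega .
\]
\end{defn}
It consists of $J$ walls with two layers each, and
\begin{equation}\label{eq:count}
\#\cS_R=2\ell^dR^{-1}h^{1-d}\le 2(5A)^{d-1}NR^{(d-4)/3}.
\end{equation}
Throughout this section and the next, $\cS=\cS_R$.

Let $\varphi(x_1)$ be the $R$-periodic function given on $[0,R]$ by
\[
\varphi=\lambda\big(r+r^2/R\big),\qquad r=|x_1-R/2| .
\]
Then $0\le\varphi\le\varphi_0:=\frac34\lambda R$, with the maximum attained on $R\Z$. Also $\lambda\le|\varphi'|\le2\lambda$ almost everywhere, and $\varphi''\ge2\lambda/R$ on $(0,R)$ in the sense of measures.

\subsection{The stationary estimate}
\begin{lem}\label{lem:first}
For $\beta\in\C$ and $p\in H^1(0,R;\C)$,
\[
\int_0^R\Big(\frac{2\lambda}R+(\re\beta+\varphi')^2\Big)\e^{2\varphi}|p|^2
\le\int_0^R\e^{2\varphi}|p'-\beta p|^2+(|\beta|+2\lambda)\e^{2\varphi_0}\big(|p(0)|^2+|p(R)|^2\big).
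\]
\end{lem}
\begin{proof}
Put $P=\e^{\varphi-\ii x_1\operatorname{Im}\beta}p$ and $\alpha=\re\beta+\varphi'$, so that $|P'-\alpha P|=\e^\varphi|p'-\beta p|$. Integration by parts gives
\[
\int_0^R|P'-\alpha P|^2=\int_0^R\big(|P'|^2+\alpha^2|P|^2\big)+\int_{(0,R)}|P|^2\,d\alpha-\big[\alpha|P|^2\big]_0^R .
\]
Now use $d\alpha\ge(2\lambda/R)\,dx_1$ and $|\alpha|\le|\beta|+2\lambda$.
\end{proof}

The sensors cannot distinguish a low tangential frequency from its high-frequency aliases. The next proof shows that the equation itself controls these aliases well enough.

\begin{prop}\label{prop:stat}
If $\re z\ge0$ and $v\in H^2(\Omega;\C^q)$, then
\begin{equation}\label{eq:stat}
\|\e^\varphi v\|^2\le CA^{-3}\|\e^\varphi(z-\Delta)v\|^2+C\e^{2\varphi_0}\|S^\top v\|_\cS^2 .
\end{equation}
\end{prop}
\begin{proof}
We may assume that $v$ is scalar and, since $H^2\subset C^0$, that it is smooth. Let $F=(z-\Delta)v$. Expand $v=\sum_kv_k(x_1)\e^{\ii k\cdot x'}$ over $k\in(2\pi/\ell)\Z^{d-1}$, and expand $F$ likewise. Then
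\[
-v_k''+\mu_k^2v_k=F_k,\qquad \mu_k=\sqrt{|k|^2+z},\qquad \re\mu_k\ge|\mu_k|/\sqrt2,\qquad|\mu_k|\ge|k| .
\]
Write $\|f\|_\varphi^2=\int_0^\ell\e^{2\varphi}|f|^2dx_1$ and
\[
\mathcal F=\sum_k\|F_k\|_\varphi^2=\ell\,\|\e^\varphi F\|^2 .
\]
Let $\sum'$ denote summation over the $2J$ sensor abscissae $x_1=jR$ and $x_1=jR+h$. On $[jR,jR+h]$ we have $\varphi\ge\varphi_0-\frac12$. Call $k$ \emph{high} if $|\mu_k|>4\lambda$, and \emph{low} otherwise.

\emph{Step 1: high frequencies.} On the real line, $v_k$ is the convolution of $F_k$ with $\e^{-\mu_k|x_1|}/(2\mu_k)$. The function $\varphi$ is $2\lambda$-Lipschitz, and $\re\mu_k-2\lambda\ge|\mu_k|/5$. Hence
\[
\e^{\varphi(x_1)}|v_k(x_1)|\le\frac1{2|\mu_k|}\int_\R\e^{-|\mu_k||x_1-r|/5}\,\e^{\varphi(r)}|F_k(r)|\,dr .
\]
Young's inequality gives the first of the bounds
\begin{equation}\label{eq:high}
\|v_k\|_\varphi\le5|\mu_k|^{-2}\|F_k\|_\varphi,\qquad
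\e^{2\varphi_0}{\sum}'|v_k(x_1)|^2\le C|\mu_k|^{-3}\|F_k\|_\varphi^2 .
\end{equation}
The second follows from the Cauchy--Schwarz inequality. Here we use that $\sum_{j\in\Z}\e^{-|\mu_k||jR-r|/5}\le C$ for all $r$, because $|\mu_k|R\ge1$.

\emph{Step 2: wall values of the low frequencies.} The normalized discrete Fourier coefficients of $v(x_1,\cdot)$ on the lattice $(h\Z)^{d-1}$ are
\[
Y_k(x_1)=\sum_{\nu\in\Z^{d-1}}v_{k+2\pi\nu/h}(x_1).
\]
If $k$ is low, then $|k|\le4\lambda$. Since $2\pi/h>25\lambda$, we have $|k+2\pi\nu/h|\ge21\lambda|\nu|$ for $\nu\ne0$. Thus all aliases of a low frequency are high, and distinct low frequencies have disjoint sets of aliases. The discrete Parseval identity gives
\[
\sum_{k\text{ low}}{\sum}'|Y_k|^2\le2J\|S^\top v\|_\cS^2 .
\]
By Minkowski's inequality and \eqref{eq:high}, for low $k$,
\[
\e^{2\varphi_0}{\sum}'|Y_k-v_k|^2
\le C\Big(\sum_{\nu\ne0}(\lambda|\nu|)^{-3/2}\|F_{k+2\pi\nu/h}\|_\varphi\Big)^2
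\le C\lambda^{-3}\sum_{\nu\ne0}\|F_{k+2\pi\nu/h}\|_\varphi^2 .
\]
The last step uses $\sum_{\nu\neq0}|\nu|^{-3}<\infty$, which holds for $d\le3$. Therefore
\begin{equation}\label{eq:wall}
\e^{2\varphi_0}\sum_{k\text{ low}}{\sum}'|v_k|^2\le4J\e^{2\varphi_0}\|S^\top v\|_\cS^2+C\lambda^{-3}\mathcal F .
\end{equation}

The second layer of each wall controls the normal derivative. Indeed,
\[
v_k(x_1+h)=v_k(x_1)\cosh(\mu_kh)+v_k'(x_1)\frac{\sinh(\mu_kh)}{\mu_k}-\int_0^h\frac{\sinh(\mu_k(h-r))}{\mu_k}F_k(x_1+r)\,dr ,
\]
with the usual limit if $\mu_k=0$. For low $k$ we have $|\mu_k|h\le1$, and $0.8\le|\sinh\xi/\xi|\le1.2$ for $|\xi|\le1$. So
\[
|v_k'(jR)|^2\le C\lambda^2\big(|v_k(jR)|^2+|v_k(jR+h)|^2\big)+C\lambda^{-1}\int_{jR}^{jR+h}|F_k|^2 .
\]
Define
\[
E_k=\|F_k\|_\varphi^2+\lambda\e^{2\varphi_0}\sum_{j=0}^{J-1}\big(\lambda^2|v_k(jR)|^2+|v_k'(jR)|^2\big).
\]
The derivative bound and \eqref{eq:wall} give
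\begin{equation}\label{eq:E}
\sum_{k\text{ low}}E_k\le C\mathcal F+C\lambda^3J\e^{2\varphi_0}\|S^\top v\|_\cS^2 .
\end{equation}

\emph{Step 3: low frequencies between the walls.} The functions $p_\pm=v_k'\pm\mu_kv_k$ satisfy $p_\pm'\mp\mu_kp_\pm=-F_k$. Apply Lemma~\ref{lem:first} on each interval $[jR,(j+1)R]$ and sum over $j$.

If $|\mu_k|\ge\lambda/2$, we use the resulting bound $(\lambda/R)\|p_\pm\|_\varphi^2\le CE_k$. Since $v_k=(p_+-p_-)/(2\mu_k)$, we get
\begin{equation}\label{eq:low}
\|v_k\|_\varphi^2\le CR\lambda^{-3}E_k .
\end{equation}
If $|\mu_k|<\lambda/2$, then $|\varphi'\pm\re\mu_k|\ge\lambda/2$, and the lemma gives $\lambda^2\|p_+\|_\varphi^2\le CE_k$. A second application, to $v_k'+\mu_kv_k=p_+$, gives $\lambda^2\|v_k\|_\varphi^2\le C\lambda^{-2}E_k$. Since $\lambda R\ge1$, \eqref{eq:low} holds in this case too.

Finally, combine \eqref{eq:high}, \eqref{eq:E} and \eqref{eq:low}, and divide by $\ell=JR$. Since $R\lambda^{-3}=A^{-3}$, this is \eqref{eq:stat}.
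\end{proof}

\subsection{The estimate on a time window}
An estimator has no data after the current time $T$. We compensate with a time weight that falls steeply at the end of the window. For $t\le T$, put
\[
\Lambda=5\lambda^2,\qquad b(t)=-\int_t^T\min\{1,\,T-\tau-\Lambda\}\,d\tau,\qquad w(t,x)=\e^{b(t)+\varphi(x_1)} .
\]
Then $b'$ is $1$-Lipschitz, $b'\le1$, and $b'(T)=-\Lambda$. Direct integration shows that
\begin{equation}\label{eq:b}
b(t)\le\tfrac12(\Lambda+1)^2-(T-t)\quad\text{for }t\le T,\qquad b\ge0\quad\text{on }[T-1,T].
\end{equation}

\begin{prop}\label{prop:time}
There are absolute constants $A$ and $C_0$ such that, with $\kappa=C_0\e^{\varphi_0}$, every $v\in X_T$ with $v(0)=0$ satisfies
\begin{equation}\label{eq:time}
\int_0^T\|wv\|^2dt\le\frac14\int_0^T\Big(\|w(\partial_t-\Delta)v\|^2+\kappa^2\e^{2b}\|S^\top v\|_\cS^2\Big)dt .
\end{equation}
\end{prop}
\begin{proof}
Extend $v$ by zero to $t<0$, and let $F=(\partial_t-\Delta)v$. For $j\ge0$ let $t_j=T-j$. Let $\chi_j(t)=\cos\frac\pi2(t-t_j)$ for $|t-t_j|\le1$, and $\chi_j(t)=0$ otherwise. On $(-\infty,T]$ we have $\sum\chi_j^2=1$ and $\sum\chi_j'^2=\pi^2/4$ almost everywhere.

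Put $\gamma_j=\max\{0,-b'(t_j)\}$, so that $|b'+\gamma_j|\le1$ on the support of $\chi_j$. The functions $v_j=\chi_j\e^bv$ satisfy
\[
(\partial_t+\gamma_j-\Delta)v_j=F_j:=\chi_j\e^bF+\big(\chi_j'+(b'+\gamma_j)\chi_j\big)\e^bv ,
\]
and $\sum_j|F_j|^2\le\e^{2b}(2|F|^2+14|v|^2)$.

For $j\ge1$, the function $v_j$ vanishes at both ends of its time interval. Take its Fourier transform in time and apply Proposition~\ref{prop:stat} with $z=\gamma_j+\ii\omega$. Plancherel's identity gives
\begin{equation}\label{eq:piece}
\int\|\e^\varphi v_j\|^2dt\le CA^{-3}\int\|\e^\varphi F_j\|^2dt+C\e^{2\varphi_0}\int\|S^\top v_j\|_\cS^2dt .
\end{equation}

For $j=0$ we have $\gamma_0=5\lambda^2$, and we use the identity
\[
-\int_\Omega\e^{2\varphi}v_0\cdot\Delta v_0=\int_\Omega|\nabla(\e^\varphi v_0)|^2-\int_\Omega\varphi'^2\e^{2\varphi}|v_0|^2 .
\]
It yields
\[
\tfrac12\tfrac d{dt}\|\e^\varphi v_0\|^2+\lambda^2\|\e^\varphi v_0\|^2\le\|\e^\varphi v_0\|\,\|\e^\varphi F_0\| .
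\]
Since $v_0(T-1)=0$, integration over $[T-1,T]$ gives $\int\|\e^\varphi v_0\|^2\le\lambda^{-4}\int\|\e^\varphi F_0\|^2$. So \eqref{eq:piece} also holds for $j=0$.

Let $I$ be the left side of \eqref{eq:time}. Summing \eqref{eq:piece} over $j$ gives
\[
I\le CA^{-3}\Big(2\int_0^T\|wF\|^2dt+14I\Big)+C\e^{2\varphi_0}\int_0^T\e^{2b}\|S^\top v\|_\cS^2dt .
\]
It remains to fix $A$ so that $CA^{-3}\le1/28$, which gives $I\le\frac17\int\|wF\|^2+2C\e^{2\varphi_0}\int\e^{2b}\|S^\top v\|_\cS^2$.
\end{proof}

From now on $A$ is fixed. Both $\varphi_0$ and $\Lambda^2$ are $O(R^{4/3})$, so \eqref{eq:b} implies
\begin{equation}\label{eq:size}
w+\kappa\e^{b}\le\e^{CR^{4/3}}\e^{-(T-t)} .
\end{equation}

\section{Data assimilation with windowed S-DEIM}\label{sec:DA}
Let $\Phi=[\phi_1|\cdots|\phi_m]$ be any family in $H^2(\Omega;\R^q)$ that is orthonormal in $L^2$. Let $V$ be its span and $P=\Phi\Phi^\top$ the orthogonal projection onto $V$. We also allow the untruncated case, $V=H^2$ and $P=\mathbb I$.

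DAS-DEIM minimizes the residual of the governing equation at each instant \cite{F}. We instead minimize a weighted residual over the window $[0,T]$, and we impose the observations through a penalty. Define
\[
\cX=\{v\in X_T:\ v(0)=0,\ v(t)\in V\text{ for a.e. }t\}.
\]
The condition $v(0)=0$ does not assume anything about $u(0)$; the weight makes the estimator forget it.

\begin{alg}[Windowed S-DEIM]\label{alg}\leavevmode

\noindent\textbf{Inputs:} the space $V$, the reaction term $g$, and observations $y$ on $[0,T]$ from the array $\cS_R$.
\begin{enumerate}
\item Choose any $v^0\in\cX$.
\item For $i=0,1,\dots$, let $v^{i+1}$ minimize over $v\in\cX$ the quadratic functional
\[
\int_0^T\Big(\big\|w\,[\partial_tv-\Delta v-g(t,x,v^i)]\big\|^2+\kappa^2\e^{2b}\|S^\top v-y\|_\cS^2\Big)dt .
\]
\end{enumerate}
\textbf{Output:} $\tilde u(T)=\lim_{i\to\infty}v^i(T)$.
\end{alg}

The linear operator in step 2 does not depend on $i$, $g$ or $y$.

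\subsection{Convergence of windowed S-DEIM}
We measure noise and truncation with a fading memory:
\[
\delta_T^2=\int_0^T\e^{-2(T-t)}\|\eta\|_\cS^2\,dt,\qquad
[r]_T^2=\int_0^T\e^{-2(T-t)}\big(\|\partial_tr\|^2+\|r\|_{H^2}^2\big)dt .
\]

\begin{thm}[Convergence and error]\label{thm:alg}
Let $d\le3$, $q\ge1$ and $T\ge1$, and let $g$ be admissible. The iteration in Algorithm~\ref{alg} is a contraction with factor $1/2$ in a norm equivalent to that of $X_T$. For every solution $u$ of \eqref{eq:rd}, its output satisfies
\begin{equation}\label{eq:err}
\|\tilde u(T)-u(T)\|\le\e^{CR^{4/3}}\Big(\delta_T+[u-Pu]_T+\e^{-T}\|Pu\|_{X_1}\Big).
\end{equation}
The constant $C$ is absolute. In particular, it does not depend on $\ell$, $m$, $\Phi$ or $T$.
\end{thm}
\begin{proof}
Define
\[
\cA v=\big(w(\partial_t-\Delta)v,\ \kappa\e^bS^\top v\big),\qquad \mathcal B(v)=\big(w\,g(t,x,v),\ \kappa\e^by\big).
\]
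These are elements of the Hilbert space $\mathcal H=L^2(0,T;L^2)\times L^2(0,T;\|\cdot\|_\cS)$. By maximal regularity for the heat equation, $\|\cA v\|_{\mathcal H}$ is equivalent on $\cX$ to the norm of $X_T$. Hence $\cA\cX$ is closed. Let $\Pi$ be the orthogonal projection onto it.

Step 2 reads $v^{i+1}=\Psi(v^i)$, where $\cA\Psi(v)=\Pi\mathcal B(v)$. The Lipschitz condition and \eqref{eq:time} give
\[
\|\cA(\Psi(v)-\Psi(v'))\|_{\mathcal H}\le\Big(\int_0^T\|w(v-v')\|^2dt\Big)^{1/2}\le\tfrac12\|\cA(v-v')\|_{\mathcal H}.
\]
So the iterates converge to a unique fixed point $\tilde v$. For any $p\in\cX$, the contraction property gives
\begin{equation}\label{eq:quasi}
\|\cA(\tilde v-p)\|_{\mathcal H}\le2\|\cA(\Psi(p)-p)\|_{\mathcal H}=2\|\Pi(\mathcal B(p)-\cA p)\|_{\mathcal H}\le2\|\cA p-\mathcal B(p)\|_{\mathcal H}.
\end{equation}
With $r=p-u$, equation \eqref{eq:rd} shows that
\[
\cA p-\mathcal B(p)=\Big(w\,[\partial_tr-\Delta r-g(t,x,p)+g(t,x,u)],\ \kappa\e^b(S^\top r-\eta)\Big).
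\]
Apply the Sobolev inequality on a unit cube around each sensor. No point lies in more than $Ch^{1-d}$ of these cubes, so the equality in \eqref{eq:count} gives $\|S^\top r\|_\cS^2\le CR\|r\|_{H^2}^2$. Together with \eqref{eq:size} and \eqref{eq:quasi}, this yields
\begin{equation}\label{eq:res}
\|\cA(\tilde v-p)\|_{\mathcal H}\le\e^{CR^{4/3}}\big([r]_T+\delta_T\big).
\end{equation}

For any $f\in X_T$, differentiating $(t-T+1)\|f(t)\|^2$ gives
\[
\|f(T)\|^2\le\int_{T-1}^T\big(2\|f\|^2+\|(\partial_t-\Delta)f\|^2\big)dt .
\]
For $f=r$, this shows that $\|r(T)\|\le C[r]_T$. For $f=\tilde v-p$, use $w\ge1$ on $[T-1,T]$ and \eqref{eq:time} to obtain $\|f(T)\|\le C\|\cA f\|_{\mathcal H}$. Thus $\|\tilde v(T)-u(T)\|$ is bounded by the right side of \eqref{eq:res}, with a larger $C$.

Finally, take $p=\min\{t,1\}Pu$. Then $[r]_T\le[u-Pu]_T+C\e^{-T}\|Pu\|_{X_1}$, which proves \eqref{eq:err}.
\end{proof}

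\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $C_1=2(5A)^{d-1}$, so that $\#\cS_R\le C_1NR^{(d-4)/3}$ by \eqref{eq:count}. For $J=1$ this bound is $C_1\ell^{4(d-1)/3}$, which we may assume is at most $n$. Take the largest integer $J\le\ell$ for which the bound is at most $n$.

If $J=\lfloor\ell\rfloor$, then $R\le2$. Otherwise $(\ell/(J+1))^{(4-d)/3}<C_1N/n$ and $R\le2\ell/(J+1)$. In both cases,
\[
R^{4/3}\le C+C(N/n)^{4/(4-d)} .
\]
Now apply Theorem~\ref{thm:alg} with $V=H^2$ and let $T\to\infty$.
\end{proof}

\begin{cor}[Determining nodes]\label{cor:nodes}
The array $\cS_\ell$ has at most $C\ell^{4(d-1)/3}$ points, and exactly two if $d=1$. For every admissible $g$ and any two solutions, $S^\top(u-u')(t)\to0$ implies $\|u(t)-u'(t)\|\to0$.
\end{cor}
\begin{proof}
Apply \eqref{eq:err} with $V=H^2$ and $y=S^\top u$ to both solutions. The noise is zero for $u$ and is $S^\top(u-u')$ for $u'$. In both cases $\delta_T\to0$.
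\end{proof}

\begin{rem}[The kernel vector]
For finite $m$, let the columns of $Z$ be an orthonormal basis of the null space of $S^\top\Phi$. The optimal S-DEIM kernel vector at time $T$ is $\hat z=ZZ^\top\Phi^\top u(T)$ \cite{F}. The computable vector $\tilde z=ZZ^\top\Phi^\top\tilde u(T)$ satisfies $|\tilde z-\hat z|\le\|\tilde u(T)-u(T)\|$. Hence \eqref{eq:err} also bounds the kernel term in the S-DEIM error estimate of \cite{F}.
\end{rem}

\section{Lower bounds}\label{sec:lower}
All our lower bounds come from pairs of solutions that the sensors can hardly distinguish.

\begin{lem}\label{lem:two}
Suppose that $u$ and $u+e$ solve \eqref{eq:rd}, and that $\|S^\top e(t)\|_\cS\le\delta$ for all $t$, where $\delta>0$. Then
\[
K(g,\cS)\ge\frac1{2\delta}\limsup_{t\to\infty}\|e(t)\| .
\]
Any smooth $e$ with $|\partial_te-\Delta e|\le|e|$ arises in this way from a linear admissible $g$, which is independent of time if $e$ is.
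\end{lem}
\begin{proof}
The data $y=S^\top u$ are compatible with both solutions. One of the two errors is therefore at least $\|e(t)\|/2$. For the last claim take $u=0$ and
\[
g(t,x,a)=|e|^{-2}(e\cdot a)(\partial_te-\Delta e),
\]
with $g=0$ where $e=0$.
\end{proof}

\subsection{Spreading the sensors out does not work}
\begin{prop}\label{prop:spread}
There is an absolute constant $r_0$ with the following property. Let $d\le3$ and $\ell\ge r_0$, and suppose that the sensors are at mutual distance at least $r_0$. Then some scalar, linear, time-independent admissible equation has a nonzero steady state that vanishes on $\cS$. For this equation $K(g,\cS)=\infty$.
\end{prop}
\begin{proof}
Fix a smooth radial function $\theta$ on $\R^d$ that equals $1$ for $|x|\ge2$, vanishes exactly on $|x|=1$, and is harmonic near that sphere. Then $|\Delta\theta|\le C|\theta|$. Let $r=r_0/6$. For each sensor $s$, choose a point $s'$ at distance $r$ from it. The balls $B(s',2r)$ are disjoint. Set $e=\theta((x-s')/r)$ on these balls and $e=1$ elsewhere.

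Then $e$ vanishes on $\cS$, and $|\Delta e|\le Cr^{-2}|e|\le|e|$ if $r_0$ is large. Apply Lemma~\ref{lem:two} and let $\delta\to0$.
\end{proof}

\subsection{Arbitrary placements in the plane}
Clustered sensors cannot be treated one at a time. We identify $\R^2$ with $\C$ and start from a meromorphic function that vanishes at all the sensors. It is harmonic near them, however they are clustered. We put its poles where its logarithmic derivative is moderate, and then remove the poles using a second complex component.

\begin{lem}[Choice of poles]\label{lem:poles}
Let $Q\subset\C$ be a square, let $z_1,\dots,z_k\in\C$, and let $M\ge\max\{k,1\}$ be an integer. There are disjoint discs $D_j=D(p_j,\rho)\subset Q$, $1\le j\le M$, with $\rho\ge c_QM^{-1/2}$. They contain none of the points $z_i$, and for $z\in D_j$,
\[
\sum_{i=1}^k\frac1{|z-z_i|}\le C_Qk,\qquad\sum_{i\ne j}\frac1{|z-p_i|}\le C_QM .
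\]
The constants depend only on the side of $Q$.
\end{lem}
\begin{proof}
Cut $Q$ into $\lceil2\sqrt M\rceil^2$ equal cells, and let $4\rho$ be their side. There are between $4M$ and $9M$ cells. Put $U(z)=\sum_i|z-z_i|^{-1}$. Since $\int_Q|z-a|^{-1}\le C_Q$ for all $a\in\C$, the mean of $U$ over $Q$ is at most $C_Qk$.

Discard the cells on which the mean of $U$ exceeds twice its mean over $Q$. These are at most half of the cells. Also discard the at most $k$ cells that have some $z_i$ in their interior. At least $M$ cells $Q_j$ remain; let $p_j$ be their centers.

For $z\in D_j$ and $z'\in Q_j$ we have $|z-z_i|\ge\rho$ and $|z-z'|\le4\rho$. Hence $|z'-z_i|\le5|z-z_i|$. So $U(z)$ is at most five times the mean of $U$ over $Q_j$, which proves the first bound.

For $z\in D_j$ and $z'\in Q_i$ with $i\ne j$, we have $|z-z'|\le2|z-p_i|$. The second sum is therefore at most $2(4\rho)^{-2}\int_Q|z-z'|^{-1}\le C_QM$, where the integral is over $z'$.
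\end{proof}

\begin{lem}[Removal of poles]\label{lem:remove}
Let $f$ be meromorphic on a planar domain or a flat torus. Assume that its poles $p_j$ are simple and that the discs $D_j=D(p_j,\rho)$ are disjoint and contained in the domain. Suppose that $G_j=(z-p_j)f$ has no zeros in $D_j$ and satisfies $|G_j'|\le B|G_j|$ there. Then there is a smooth $\C^2$-valued function $f^\sharp$, equal to $(f,0)$ outside the discs, such that on $D_j$
\[
|f^\sharp|\ge\frac{|G_j|}{2\rho},\qquad|\Delta f^\sharp|\le C\big(B\rho^{-1}+\rho^{-2}\big)|f^\sharp| .
\]
\end{lem}
\begin{proof}
Fix a smooth $\theta:\C\to[0,1]$ with $\theta(\xi)=0$ for $|\xi|\le\frac14$ and $\theta(\xi)=1$ for $|\xi|\ge\frac12$. The function
\[
H(\xi)=\big(\theta(\xi)/\xi,\ 1-\theta(\xi)\big)
\]
is smooth, satisfies $|H|\ge\frac12$ on the unit disc, and equals $(1/\xi,0)$ for $|\xi|\ge\frac12$. On $D_j$ set $f^\sharp=\rho^{-1}G_jH((z-p_j)/\rho)$. This agrees with $(f,0)$ near $\partial D_j$. Since $G_j$ is holomorphic,
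\[
\Delta f^\sharp=\rho^{-1}\big(4\rho^{-1}G_j'\,\bar\partial H+\rho^{-2}G_j\,\Delta H\big),
\]
and both bounds follow.
\end{proof}

With $M$ poles we will have $B=O(M)$ and $\rho^{-1}=O(M^{1/2})$. The potential then has size $O(M^{3/2})$, which is the source of the exponent $2/3$.

\begin{prop}[Invisible steady states]\label{prop:invisible}
Let $d=2$ and $\#\cS=n\le c_1\ell^{4/3}$, where $c_1$ is a small absolute constant. There is a nonzero smooth $e:\Omega\to\R^4$ that vanishes on $\cS$ and satisfies $|\Delta e|\le|e|$.
\end{prop}
\begin{proof}
Rescale to the torus $\C/(\Z+\ii\Z)$, and represent the sensors by $s_1,\dots,s_n\in[-\frac12,\frac12]^2$. Let $\Gamma$ be the set of the nine lattice points in $[-1,1]^2$. Apply Lemma~\ref{lem:poles} with $Q=[\frac18,\frac38]^2$, $M=18n$, and the points $\pm s_i+\omega$, $\omega\in\Gamma$. Keep $n$ of the resulting discs.

Let $\sigma$ be the Weierstrass sigma function of the lattice, and define
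\[
f(z)=\prod_{i=1}^n\frac{\sigma(z-s_i)\,\sigma(z+s_i)}{\sigma(z-p_i)\,\sigma(z+p_i)} .
\]
The zeros and the poles listed here are equal in number and both sum to zero, so $f$ is doubly periodic. It is even, it vanishes at the sensors, and it has simple poles at $\pm p_j$. The discs $\pm D_j$ are disjoint on the torus and contain no zeros of $f$.

The logarithmic derivative $\zeta=\sigma'/\sigma$ differs from $\sum_{\omega\in\Gamma}(\xi-\omega)^{-1}$ by a bounded function on $[-1,1]^2$. For $z\in D_j$ we have $z\pm s_i\in[-1,1]^2$, $z-p_i\in[-\frac14,\frac14]^2$ and $z+p_i\in[\frac14,\frac34]^2$. Therefore
\[
\Big|\frac{G_j'}{G_j}(z)\Big|\le Cn+\sum_{i,\pm,\omega}\frac1{|z\pm s_i-\omega|}+\sum_{i\ne j}\frac1{|z-p_i|}\le Cn .
\]
By evenness, the same bound holds at the poles $-p_j$.

Lemma~\ref{lem:remove} now gives a function $f^\sharp$ that vanishes at the sensors. It is harmonic outside the discs, and it satisfies $|\Delta f^\sharp|\le Cn^{3/2}|f^\sharp|$ everywhere. Set $e(x)=f^\sharp(x/\ell)$. Then $|\Delta e|\le Cn^{3/2}\ell^{-2}|e|\le|e|$ if $c_1$ is small.
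\end{proof}

Above the threshold we use a local version of this construction. It hides a large perturbation in a region that has too few sensors.

\begin{lem}[Hidden peaks]\label{lem:peak}
There is an absolute $c_2\in(0,1]$ with the following property. Let $M\ge1$ be an integer, and let $z_1,\dots,z_k$ lie in the unit disc, with $k\le c_2M$. Then there is a smooth $e:\C\to\C^2$ that equals $(0,1)$ at every $z_i$ and for $|z|\ge\frac34$, and such that
\[
|\Delta e|\le CM^{3/2}|e|,\qquad\int_{|z|<1}|e|^2\ge c\,100^M .
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:poles} with $Q=[-\frac1{400},\frac1{400}]^2$, and set
\[
f(z)=2^{-k}5^{-M}\,\frac{\prod_{i=1}^k(z-z_i)}{\prod_{j=1}^M(z-p_j)} .
\]
Then $|f|\le1$ for $\frac14\le|z|\le1$. By Cauchy's estimate, $|f'|\le4$ for $\frac12\le|z|\le\frac34$. On $D_j$ we have $|G_j'|\le CM|G_j|$, so Lemma~\ref{lem:remove} applies.

For $z\in D_j$, the inequality between the geometric and harmonic means gives $\prod_i|z-z_i|\ge C_Q^{-k}$. Also $|z-p_i|\le\frac1{100}$ and $2\rho\le\frac1{100}$. Hence, if $c_2$ is small,
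\[
|f^\sharp|\ge(2C_Q)^{-k}\,20^M\ge10^M\qquad\text{on every }D_j .
\]

Let $\chi$ be a fixed cutoff, equal to $1$ for $|z|\le\frac12$ and supported in $|z|<\frac34$. Put $e=\chi f^\sharp+(0,1)$. Outside the discs, $e=(\chi f,1)$, so that $|e|\ge1$ and $|\Delta e|\le C$. On the discs, $|e|\ge|f^\sharp|/2$ and $|\Delta e|\le CM^{3/2}|f^\sharp|$. The integral bound holds because the discs have total area $M\pi\rho^2\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\mathcal E$ be the set of nonzero smooth $e:\Omega\to\R^q$ with $|\Delta e|\le|e|$, and define
\[
\Theta(\cS)=\sup_{e\in\mathcal E}\frac{\|e\|}{\|S^\top e\|_\cS}.
\]
We first bound $\Theta(\cS)$ from below. We then construct $g_*$ with $K(g_*,\cS)\ge\Theta(\cS)/2$ for all $\cS$. The claimed bounds are nonincreasing in $n$, so we may take $n=\#\cS$.

\emph{Step 1: the bound for $\Theta$.} If $n\le c_1\ell^{4/3}$, then $\Theta(\cS)=\infty$ by Proposition~\ref{prop:invisible}.

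Otherwise let $\varrho=n/\ell^2$ and $r_*=c_4\varrho^{-3/2}$. If $c_4$ is small, then $r_*\le\ell$, and we can tile $\Omega$ by half-open squares of a side $r\in[r_*/2,r_*]$. Put $M=\lfloor c_3r^{4/3}\rfloor$. Here $c_3$ is so small that the function in Lemma~\ref{lem:peak}, rescaled to a disc of radius $r/2$, satisfies $|\Delta e|\le|e|$.

If $M=0$, then $\varrho\ge c$. A constant $e$ then gives $\Theta(\cS)\ge1\ge c\exp(c\varrho^{-2})$.

If $M\ge1$, then $M\ge c_3r^{4/3}/2\ge c\varrho^{-2}$. At least half of the squares contain at most
\[
2\varrho r^2\le2c_4^{2/3}r^{4/3}\le c_2M
\]
sensors, provided that $c_4$ is small compared with $c_2$ and $c_3$. In the inscribed disc of each such square use Lemma~\ref{lem:peak}, and set $e=(0,1)$ elsewhere. Then $e\in\mathcal E$, $\|S^\top e\|_\cS=1$ and $\|e\|^2\ge c\,100^M$. So again
\[
\Theta(\cS)\ge c\exp\big(c(N/n)^2\big).
\]

\emph{Step 2: one system for all placements.} Choose a sequence that is dense in $\mathcal E$ for the uniform norm. Multiply its terms by positive constants to obtain $e_j\in\mathcal E$, $j\ge1$, with $\sup|e_j|\le2^{-j-3}$. For every $\cS$ we still have
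\[
\Theta(\cS)=\sup_j\frac{\|e_j\|}{\|S^\top e_j\|_\cS}.
\]
Let $a_j=(2^{-j},0,\dots,0)\in\R^q$, and define
\[
g_*(x,a)=-\sum_{j\ge1}\frac{\Delta e_j(x)}{|e_j(x)|}\Big(|e_j(x)|-|a-a_j-e_j(x)|\Big)_+-(|a|-1)_+\frac a{|a|},
\]
where the $j$th term is zero when $e_j(x)=0$.

Every term is $1$-Lipschitz in $a$. The $j$th term is supported in $|a-a_j|\le2^{-j-2}$, and the last term in $|a|\ge1$. These sets are disjoint and the series converges uniformly, so $g_*$ is admissible. It is dissipative, since $a\cdot g_*\le C-|a|^2/2$.

Finally, $g_*(x,a_j)=0$ and $g_*(x,a_j+e_j(x))=-\Delta e_j(x)$. Thus $a_j$ and $a_j+e_j$ are steady states for every $j$. Lemma~\ref{lem:two} gives $K(g_*,\cS)\ge\Theta(\cS)/2$.
\end{proof}

\begin{rem}
Combine Corollary~\ref{cor:nodes} with Proposition~\ref{prop:invisible} and Lemma~\ref{lem:two}. For $d=2$ and $q\ge4$, the smallest set of nodes that is determining for all admissible systems has on the order of $N^{2/3}$ points. This statement does not involve noise.
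\end{rem}

\subsection{The line}
In one dimension, oscillation in time takes the place of the second space variable.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Cut $\Omega$ into $2n$ intervals of length $r=\ell/(2n)$. At least $n$ of them have no sensor in their interior. If $r$ is bounded by an absolute constant, Lemma~\ref{lem:two} with a constant $e$ proves the claim. So let $r$ be large, and center one of the empty intervals at the origin.

For a small absolute constant $\epsilon$, put
\[
\mu=\epsilon r^{-2/3},\qquad\rho=\mu^{-1/2}\le r/12,\qquad\psi(x)=\mu\big(r^2/16-x^2\big).
\]
For the points $x_j=j\rho$ with $|x_j|\le r/3$, let $\alpha_j=\psi'(x_j)$ and
\[
H_j(t,x)=\exp\big(\psi(x_j)+(1+\ii)\alpha_j(x-x_j)+2\ii\alpha_j^2t\big).
\]
Each $H_j$ solves the heat equation, and $\e^\psi\le|H_j|\le\e^{\psi+1}$ for $|x-x_j|\le\rho$.

Let $\chi_j=\chi((x-x_j)/\rho)$, where $\chi$ is smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. On the interval define
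\[
e=\Big(\sum_{j\text{ even}}\chi_jH_j,\ \sum_{j\text{ odd}}\chi_jH_j,\ 1\Big)\in\C^2\times\R .
\]
The terms within each sum have disjoint supports. For $|x|\le r/4$ some $\chi_j$ equals $1$, and for $|x|>r/4$ we have $\psi<0$. Hence $|e|\ge\e^\psi$ on the whole interval. Since $|\alpha_j|\le\mu r$,
\[
|\partial_te-\partial_x^2e|\le C\big(\mu r\rho^{-1}+\rho^{-2}\big)\e^\psi\le C\epsilon|e|\le|e| .
\]

Repeat this construction in every empty interval, and set $e=(0,0,1)$ elsewhere. Then $\|S^\top e(t)\|_\cS=1$. Since $\psi\ge cr^{4/3}$ for $|x|\le r/8$, we have $\|e(t)\|\ge c\exp(cr^{4/3})$ for all $t$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}
For planar Lipschitz reaction--diffusion systems, stable state estimation does not require one sensor for each unstable mode. With at least four components, the worst-case requirement is of order $N^{2/3}$. Above this threshold the logarithm of the optimal noise gain grows like $(N/n)^2$ as the sensors become sparse. The optimal orders are reached by sensors arranged along lines and by a windowed form of S-DEIM.

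Several questions remain. In three dimensions we have shown that $O(N^{8/9})$ sensors suffice, but we have no matching lower bound, because our construction uses holomorphic functions. The planar lower bound also needs four components. For real scalar steady equations in the plane, Meshkov's rate of decay is impossible \cite{LMNN}, so the law may differ for a single equation.

Finally, Algorithm~\ref{alg} revisits a window of past data. We have not shown that the instantaneous kernel ODE of \cite{F} attains the same bounds. We have also not optimized the constants or tested the method numerically.

\end{document}
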